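# A short proof that parallelism increases iterative learning power

Claude

*Autonomous unpublished manuscript*

**Keywords:** Gold-style learning; inductive inference; iterative learning; parallel learning; recursively inseparable sets

**Abstract.** An $n$-**ParIt**-learner consists of $n$ iterative learners that read the same data, may consult one another's latest conjectures, and may recover from divergent computations. Case and Moelius proved that $n+1$ such learners can identify more than $n$ can. Their proof builds an infinite family of self-referential programs in stages. We replace that construction by a short induction: each use of a recursively inseparable pair lowers the number of convergent constituents, and this cannot happen $n+1$ times. The resulting proof of the hierarchy uses no stages and no recursion theorem. The same lemma separates ordinary iterative learning from 1-**ParIt**-learning. Combined with Kleene's Recursion Theorem, it also handles the particular classes that Case and Moelius used to witness the hierarchy.

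## 1. Introduction

In Gold's model of language learning [6], a machine reads a listing of a set of numbers and must eventually settle on a grammar for that set. The machine is *iterative* (an **It**-learner) [11] if it computes each conjecture from the previous conjecture and the newest datum alone.

Case and Moelius [3,5] introduced a parallel version of this model. An $n$-**ParIt**-learner has $n$ *constituents*, each of which sees the newest datum and may ask for any of the $n$ previous conjectures. A constituent may diverge on one datum and converge on a later one, provided that it does not then need a conjecture that was never produced. In the end, all constituents must settle on correct grammars. The main theorem of [5] is that every additional constituent increases learning power.

### 1.1. The earlier proof

The only earlier proof that we know of is that of Case and Moelius [5, Theorem 17]. They divide the data into $n+1$ *tracks*. A language may contain a *marker*, which announces the track from which the language can be learned. With $n+1$ constituents, one can assign a constituent to each track and let all of them copy the right one when a marker appears. We keep this design and this learner.

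The difficult half is to defeat $n$ constituents. For this, [5] applies the Operator Recursion Theorem [2] to obtain infinitely many programs, whose behavior is defined in stages. Each stage runs an inner loop over the tracks, in which a search for a mind change competes with a search for convergent conjectures. Five claims and a final construction of two languages then cover the possible outcomes.

### 1.2. The new argument

We first let the learner settle on one fixed language, and then insert data into its input, one datum per track. Each track carries two recursively inseparable sets. Inserting an element of the first set has no effect on the output. Inserting an element of the second must alter or destroy one of the conjectures in the output, since otherwise two languages would be confused.

Suppose that $d$ constituents converge before the insertion. If at least $d$ converged after every insertion from the track, then we could separate the two sets by waiting for $d$ answers. So some insertion lowers the count. With $n+1$ tracks and only $n$ constituents, this is impossible.

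Several ingredients are borrowed. Counting convergent constituents, and confusing two languages that differ in one element, both occur in [5]. Locking sequences are due to Blum and Blum [1]. Texts that repeat every datum infinitely often are a standard tool for memory limited learners [7,9]. Extracting an impossible algorithm from a locking sequence follows the classical proof that no computable learner identifies $\{K\cup\{x\} : x\in\mathbb N\}$, where $K$ is the halting set [8,9]. What we add is the use of inseparability to lower the count, which makes the stage construction unnecessary.

### 1.3. Summary of results

We prove that every inclusion in the following chain is proper.

$$\mathbf{It}\ \subset\ 1\text{-}\mathbf{ParIt}\ \subset\ 2\text{-}\mathbf{ParIt}\ \subset\ 3\text{-}\mathbf{ParIt}\ \subset\ \cdots$$

These separations are due to Case and Moelius, and no result of [5] is assumed in proving them. Notation is fixed in Section 2, the proofs occupy Section 3, and Section 4 contains closing remarks.

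## 2. Notation and preliminaries

Our notation mostly follows [5], and our reference for computability theory is [10]. We fix an acceptable numbering $\varphi_0,\varphi_1,\ldots$ of the partial computable functions and write $\bot$ for divergence. The domain of $\varphi_p$ is $W_p$, and $p$ is a *grammar* for $W_p$. Pairs are coded by a computable bijection $\langle\cdot,\cdot\rangle:\mathbb N^2\to\mathbb N$, so that a product of two sets of numbers is again a set of numbers. Finite sets are given to algorithms by canonical indices. The symbol $\subset$ means proper inclusion.

The letters $\rho,\sigma,\tau$ denote finite sequences over $\mathbb N\cup\{\#\}$, where $\#$ is a pause. The empty sequence is $\lambda$, and $\diamond$ is concatenation. The set of numbers occurring in a sequence is its *content*. A *text* for $L$ is an infinite sequence $f$ with content $L$, and $f[j]$ consists of its first $j$ terms.

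For tuples $\vec p,\vec q\in(\mathbb N\cup\{?,\bot\})^n$, we write $\vec p\sqsubseteq\vec q$ if each entry of $\vec p$ is either $\bot$ or the corresponding entry of $\vec q$. The number of entries of $\vec p$ other than $\bot$ is written $\|\vec p\|$. Thus, if $\vec p\sqsubseteq\vec q$ and $\|\vec p\|=\|\vec q\|$, then $\vec p=\vec q$.

An *$n$-ary learner* is a tuple $\mathbf M=(\mathbf M_0,\ldots,\mathbf M_{n-1})$ of partial computable functions from finite sequences to $\mathbb N\cup\{?\}$. Its output on $\rho$ is $\mathbf M(\rho)=(\mathbf M_0(\rho),\ldots,\mathbf M_{n-1}(\rho))$. It *identifies* $L$ if, for each text $f$ for $L$, the outputs $\mathbf M(f[j])$ are eventually equal to one fixed tuple of $n$ grammars for $L$.

**Definition 1** (Wiehagen [11]). A 1-ary learner $\mathbf M$ is *iterative* if $\mathbf M(\lambda)\neq\bot$ and there is a partial computable $F$ such that $\mathbf M(\rho\diamond y)=F(\mathbf M(\rho),y)$ for all $\rho$ and $y$, where $F(\bot,y)=\bot$. A class of languages is in **It** if some iterative learner identifies all of its members.

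This is the usual definition of **It**. The formulation in [5] defines the same collection of classes [4].

Disjoint sets $U,V$ are *recursively inseparable* if no recursive set contains $U$ and is disjoint from $V$. We fix the following version of Kleene's example:

$$A=\{e+1:\varphi_e(e+1)=0\},\qquad B=\{e+1:\varphi_e(e+1)=1\}.$$

These sets are disjoint and recursively enumerable (r.e.), and neither contains $0$. If $\varphi_e$ is the characteristic function of $R$, then $e+1$ lies in $A-R$ or in $B\cap R$. Hence $A$ and $B$ are recursively inseparable, and in particular nonempty.

## 3. Results

All of our lower bounds come from Lemma 3. Theorem 4 gives the first separation in the chain, and Theorem 6 gives the hierarchy. Theorem 7, which is not needed for either, recovers the exact statement of [5, Theorem 17].

**Definition 2** (Case and Moelius [5, Definition 8]). Let $n\ge1$. An $n$-ary learner $\mathbf M$ is *monotonic* if, for all $\rho,\sigma,\tau$,

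$$\mathbf M(\rho)\sqsubseteq\mathbf M(\sigma)\ \Rightarrow\ \mathbf M(\rho\diamond\tau)\sqsubseteq\mathbf M(\sigma\diamond\tau).\tag{1}$$

A class of languages is in $n$-**ParIt** if some monotonic $n$-ary learner identifies all of its members.

Applying (1) in both directions shows that it also holds with $=$ in place of $\sqsubseteq$.

**Lemma 3.** *Let $\mathbf M$ be a monotonic $n$-ary learner that identifies $L$. Suppose that, for each $k<m$, there are a recursive set $X_k$, a set $Y_k\subseteq X_k$, and a language $L_k$ satisfying* (a)–(c).

(a) *$L\cap X_k$ and $Y_k$ are recursively inseparable.*

(b) *$L_k$ contains $L\cup\bigcup_{j<k}X_j$ and is disjoint from $Y_k$.*

(c) *$\mathbf M$ identifies $L_k$, as well as $L_k\cup\{y\}$ for each $y\in Y_k$.*

*Then $\|\mathbf M(\rho)\|\le n-m$ for some $\rho$. In particular, $m\le n$.*

**Proof.** Let $f$ be a text for $L$ in which every element of $L$ occurs infinitely often. Choose $\sigma=f[j]$ such that $\mathbf M(f[i])=\mathbf M(\sigma)$ for all $i\ge j$. For each $y\in L$, there is an $i\ge j$ with $f[i+1]=f[i]\diamond y$, so (1) gives $\mathbf M(\sigma\diamond y)=\mathbf M(f[i+1])=\mathbf M(\sigma)$. By (1) again,

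$$\mathbf M(\sigma\diamond y\diamond\tau)=\mathbf M(\sigma\diamond\tau)\qquad\text{for all }y\in L\text{ and all }\tau.\tag{2}$$

We show, by induction on $k\le m$, that there is a $\tau$ with

$$\operatorname{content}(\tau)\subseteq\bigcup_{j<k}X_j\qquad\text{and}\qquad\|\mathbf M(\sigma\diamond\tau)\|\le n-k.\tag{3}$$

For $k=0$, take $\tau=\lambda$. Now suppose that $\tau$ satisfies (3) for some $k<m$. Put $\vec q=\mathbf M(\sigma\diamond\tau)$ and $d=\|\vec q\|$.

**Claim 1.** *If $y\in Y_k$, then $\vec q\not\sqsubseteq\mathbf M(\sigma\diamond y\diamond\tau)$.*

*Proof of Claim.* Suppose otherwise, and let $g$ be a text for $L_k$. By (1), for all $i$,

$$\mathbf M(\sigma\diamond\tau\diamond g[i])\ \sqsubseteq\ \mathbf M(\sigma\diamond y\diamond\tau\diamond g[i]).$$

By (b), the inputs on the left and right are initial segments of texts for the distinct languages $L_k$ and $L_k\cup\{y\}$. By (c), for large $i$, the left side consists of grammars for the first language and the right side of grammars for the second. Such tuples cannot be related by $\sqsubseteq$. □ (Claim 1)

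**Claim 2.** *There is a $y\in X_k$ with $\|\mathbf M(\sigma\diamond y\diamond\tau)\|<d$.*

*Proof of Claim.* Suppose otherwise. Given $y\in X_k$, interleave the $n$ computations $\mathbf M_i(\sigma\diamond y\diamond\tau)$, one step at a time, until exactly $d$ of them have halted. By our supposition, this always happens. Let $\vec r(y)$ be the tuple with these $d$ results in their places and $\bot$ elsewhere. Then

$$\vec r(y)\sqsubseteq\mathbf M(\sigma\diamond y\diamond\tau),\qquad\|\vec r(y)\|=d.$$

Since $\sigma$, $\tau$ and $\vec q$ are fixed finite objects, the set $R=\{y\in X_k:\vec r(y)=\vec q\}$ is recursive. If $y\in L\cap X_k$, then $\vec r(y)\sqsubseteq\vec q$ by (2), and hence $\vec r(y)=\vec q$. If $y\in Y_k$, then $\vec r(y)\ne\vec q$ by Claim 1. So $R$ separates $L\cap X_k$ from $Y_k$, contrary to (a). □ (Claim 2)

For $y$ as in Claim 2, the sequence $y\diamond\tau$ satisfies (3) for $k+1$. This completes the induction, and the case $k=m$ is the assertion. □ (Lemma 3)

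The case $m=1$ already gives the first separation. The device of a special datum that rescues a divergent learner is taken from [5, Theorem 15].

**Theorem 4** (cf. [5, Corollary 16]). $\mathbf{It}\subset1\text{-}\mathbf{ParIt}$. *The separation is witnessed by*

$$\mathcal C=\{A,\mathbb N\}\cup\{A\cup\{b\}:b\in B\}.$$

*Proof of the inclusion.* Every iterative learner satisfies (1).

*Proof that $\mathcal C\in1$-**ParIt**.* Let $p$ be a grammar for $\mathbb N$. For finite $D$, let $h(D)$ be a grammar for $A\cup D$, computed from $D$. Define the partial computable function

$$\mathbf M(\rho)=\begin{cases}p,&\text{if }0\in\operatorname{content}(\rho);\\ h(\operatorname{content}(\rho)\cap B),&\text{if }\operatorname{content}(\rho)\subseteq A\cup B;\\ \bot,&\text{otherwise.}\end{cases}$$

It identifies each member of $\mathcal C$. Equal outputs remain equal when $\tau$ is appended, because the output determines which case applies and, in the second case, determines $\operatorname{content}(\rho)\cap B$. If $\mathbf M(\rho)=\bot$, then $\mathbf M(\rho\diamond\tau)=\bot$ unless $0$ occurs in $\tau$, in which case $\mathbf M(\rho\diamond\tau)=p=\mathbf M(\sigma\diamond\tau)$ for all $\sigma$. So (1) holds.

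*Proof that $\mathcal C\notin$ **It**.* Suppose that an iterative $\mathbf M$ identifies each member of $\mathcal C$. Apply Lemma 3 with $n=m=1$, $L=L_0=A$, $X_0=\mathbb N$ and $Y_0=B$. It yields a $\rho$ with $\mathbf M(\rho)=\bot$. Being iterative, $\mathbf M$ diverges on every extension of $\rho$, so it does not identify $\mathbb N$. □ (Theorem 4)

For the hierarchy, we also need the track-and-marker learner of [5], which we state in a form that serves both Theorems 6 and 7. Fix $n\ge1$, numbers $z_0,\ldots,z_n$, and a partial computable function $\theta$. For $k\le n$, call $T_k=\{k\}\times\mathbb N$ *track $k$*, and call $\langle k,z_k\rangle$ its *marker*. Track $k$ *describes* a language $H$ if $\theta$ is defined throughout $H\cap T_k$, takes only finitely many values there, and

$$H=\bigcup_{y\in H\cap T_k}W_{\theta(y)}.$$

**Lemma 5.** *There is a monotonic $(n+1)$-ary learner that identifies every $H$ satisfying* (a) *or* (b).

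(a) *$H$ contains no marker, and every track describes $H$.*

(b) *$H$ contains exactly one marker, and the track of that marker describes $H$.*

**Proof.** A *state* is either $\bot$ or a pair $(k,D)$ with $k\le n$ and $D$ finite. A constituent in state $\bot$ diverges. In state $(k,D)$, it outputs a grammar $h(k,D)$ for $\bigcup_{p\in D}W_p$, where $h$ is computable and, by padding, 1–1. Constituent $i$ starts in state $(i,\emptyset)$ and processes a datum $y$ as follows.

1. If $y$ is the marker of track $j$, take the previous state of constituent $j$. If $y$ is not a marker, take the previous state of constituent $i$.
2. If the state taken is $(k,D)$ and $y\in T_k$, replace it by $(k,D\cup\{\theta(y)\})$, or by $\bot$ if $\theta(y)$ diverges. Otherwise, keep the state taken.

Each new state is computed from just one previous state, selected by $i$ and $y$ alone, and is $\bot$ if that state is $\bot$. So each constituent is partial computable. Since $h$ is 1–1, it also follows that (1) holds when $\tau$ has length one, and hence for all $\tau$.

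Suppose that track $k$ describes $H$ and that $H$ contains no marker of another track. On an initial segment $\rho$ of a text for $H$, constituent $k$ is then in state $(k,\theta(\operatorname{content}(\rho)\cap T_k))$. This state is eventually constant and yields a grammar for $H$. In case (a), this applies to every $k$. In case (b), it applies to the track of the marker, and all constituents have the same state from the first occurrence of the marker onward. □ (Lemma 5)

**Theorem 6.** *For every $n\ge1$, $\ n\text{-}\mathbf{ParIt}\subset(n+1)\text{-}\mathbf{ParIt}$. Specifically, with $j$ and $k$ ranging over $\{0,\ldots,n\}$, put*

$$L=\{0,\ldots,n\}\times A,\qquad X_k=\{k\}\times(\mathbb N-\{0\}),\qquad Y_k=\{k\}\times B,$$

$$L_k=L\cup\{\langle k,0\rangle\}\cup\bigcup_{j\ne k}X_j.$$

*Then the separation is witnessed by*

$$\mathcal C_{n+1}=\{L\}\cup\{L_k:k\le n\}\cup\{L_k\cup\{y\}:k\le n,\ y\in Y_k\}.$$

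*Proof of the inclusion.* Duplicating a constituent preserves both monotonicity and identification.

*Proof that $\mathcal C_{n+1}\in(n+1)$-**ParIt**.* Take $z_0=\cdots=z_n=0$ and, for $k\le n$, let

$$\theta(\langle k,x\rangle)=\begin{cases}\text{a fixed grammar for }L,&\text{if }x\in A;\\ \text{a grammar for }\{\langle k,x\rangle\},&\text{if }x\in B;\\ \text{a fixed grammar for }L_k,&\text{if }x=0;\\ \bot,&\text{otherwise.}\end{cases}$$

Such a partial computable $\theta$ exists because $A$, $B$ and $\{0\}$ are disjoint r.e. sets. The language $L$ contains no marker and is described by every track. Each of $L_k$ and $L_k\cup\{y\}$, for $y\in Y_k$, has $\langle k,0\rangle$ as its only marker and is described by track $k$. So Lemma 5 applies.

*Proof that $\mathcal C_{n+1}\notin n$-**ParIt**.* The sets $L\cap X_k=\{k\}\times A$ and $Y_k=\{k\}\times B$ are recursively inseparable, and condition (b) of Lemma 3 holds by the definition of $L_k$. A monotonic $n$-ary learner for $\mathcal C_{n+1}$ would therefore satisfy the hypotheses of Lemma 3 with $m=n+1$, giving $n+1\le n$. □ (Theorem 6)

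This completes the proof of the hierarchy. The witnesses chosen in [5] are different: they consist of self-describing languages. To exhibit suitable members of those classes, we use Kleene's Recursion Theorem in the following form [10]: *for each total computable $h$, there are infinitely many $e$ with $\varphi_e=\varphi_{h(e)}$.* In particular, a self-referential program can be chosen outside any given finite set.

**Theorem 7** ([5, Theorem 17]). *Let $n\ge1$ and $\theta(\langle k,e\rangle)=\varphi_e(0)$. For each $k\le n$, let $z_k$ be any program such that $\varphi_{z_k}(0)$ is a grammar for $\{\langle k,z_k\rangle\}$, and put $Z=\{z_0,\ldots,z_n\}$. Let $\mathcal L_{n+1}$ consist of the languages $H\subseteq\{0,\ldots,n\}\times\mathbb N$ of the following two types.*

(a) *$H\cap(\{0,\ldots,n\}\times Z)=\emptyset$, and every track describes $H$.*

(b) *For some $k\le n$, $H\cap(\{0,\ldots,n\}\times Z)=\{\langle k,z_k\rangle\}$, and track $k$ describes $H$.*

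*Then $\mathcal L_{n+1}\in(n+1)\text{-}\mathbf{ParIt}-n\text{-}\mathbf{ParIt}$.*

**Proof.** Lemma 5 gives $\mathcal L_{n+1}\in(n+1)$-**ParIt**. For the other half, we supply the sets required by Lemma 3, with $m=n+1$. Put

$$X_k=\{k\}\times(\mathbb N-Z),\qquad Y_k=\{y\in X_k:\theta(y)\text{ is a grammar for }\{y\}\}.$$

By the Recursion Theorem, there is an $a$ that is a grammar for

$$L=\{0,\ldots,n\}\times\{e\notin Z:\varphi_e(0)=a\}.$$

Likewise, for each $k\le n$, there is a $c_k\notin Z$ such that $\varphi_{c_k}(0)$ is a grammar for

$$L_k=L\cup\{\langle k,z_k\rangle,\langle k,c_k\rangle\}\cup\bigcup_{j\ne k}X_j.$$

Infinitely many programs output $a$ on input $0$, so $L$ is infinite and of type (a). On $L_k\cap T_k$, the function $\theta$ takes three values, which are grammars for $L$, $\{\langle k,z_k\rangle\}$ and $L_k$. Hence $L_k$ is of type (b), and so is $L_k\cup\{y\}$ for each $y\in Y_k$. On $L_k\cap X_k$, the values of $\theta$ are grammars for infinite sets, so $L_k\cap Y_k=\emptyset$.

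It remains to check inseparability. Given a recursive set $R$, the Recursion Theorem provides an $e\notin Z$ with

$$\varphi_e(0)=\begin{cases}\text{a grammar for }\{\langle k,e\rangle\},&\text{if }\langle k,e\rangle\in R;\\ a,&\text{otherwise.}\end{cases}$$

Then $\langle k,e\rangle$ lies in $Y_k\cap R$ or in $(L\cap X_k)-R$, so $R$ does not separate $L\cap X_k$ from $Y_k$. By Lemma 3, no monotonic $n$-ary learner identifies all members of $\mathcal L_{n+1}$. □ (Theorem 7)

## 4. Conclusion

The strictness of the **ParIt** hierarchy comes down to one observation. A learner that must treat two recursively inseparable sets differently has fewer convergent constituents on some further datum, and these losses accumulate from track to track. One loss defeats an ordinary iterative learner, and $n+1$ losses defeat $n$ constituents.

The argument is short because the languages are fixed before the learner is considered. The sequence that defeats the learner therefore need not be found effectively, whereas the stages in [5] must effectively build a language against the learner. We have not revisited the comparisons with set-driven learning in [5], or the questions raised there about learners that can observe which constituent halts first.
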